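\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools,float}
\usepackage{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wu}{\omega^{\rm u}}
\newcommand{\nm}[1]{\Vert #1\Vert_{2}}

\title{Optimal Approximation Factors for Matrix Optimization over an Uncertain Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of choosing the transition matrix and the controls of an $n$-dimensional linear system so as to track $N$ reference outputs (MOPUL) is considered. Let $\beta$ bound the norm of the transition matrix and let $h=\beta+\cdots+\beta^{N-1}$. The semidefinite programming (SDP) model of Xu, Fang and Xing approximates the least cumulative error within the factor $(1+\beta)(1+h)$. For $\beta\geq1$, we give a relaxation consisting of two SDP problems with the factor $\min\{\sqrt{1+h^2},\,1+h\sqrt{n/(N-1)}\}$. At $\beta=1$ this lowers $2N$ to at most $\min\{N,1+\sqrt{nN}\}$. For every polynomially bounded horizon, the new factor is optimal, including its leading constant, unless P\,=\,NP. For $\beta<1$, the optimal factor is shown to be $\sqrt{1+h^2}$ on logarithmic horizons and $1+2h$ on polynomially long horizons. A scalar example shows that the earlier model does not admit these guarantees.
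\end{abstract}

\section{Introduction}\label{section:1}
In a number of control and estimation tasks, the transition matrix of a discrete-time linear system has to be chosen together with the controls. Xu, Fang and Xing \cite{XFX} formulated such tasks as the following matrix optimization problem over an uncertain linear system:
\begin{equation}\label{MOPUL}\tag{MOPUL}
\begin{aligned}
\min_{A,U,\omega}&~~\lambda_1f_1(A)+\lambda_2f_2(U)+\lambda_3f_3(\omega)\\
{\rm s.t.}&~~x_t=Ax_{t-1}+Bu_{t-1},~~y_t=Cx_t,~~t=1,\ldots,N,\\
&~~\CE(A,U)\coloneqq\sum_{t=1}^N\nm{y_t-r_t}\leq\omega,\\
&~~(A,U,\omega)\in\mathcal S.
\end{aligned}
\end{equation}
The variables are $A\in\R^{n\times n}$, $U=(u_0,\ldots,u_{N-1})\in\R^{m\times N}$ and the control level $\omega\geq0$. The data are $x_0\in\R^n$, $B\in\R^{n\times m}$, a matrix $C\in\R^{p\times n}$ of rank $n$, references $r_t\in\R^p$ and weights $\lambda_i\geq0$. The functions $f_i$ and the set $\mathcal S$ are semidefinite representable (SD representable) \cite{BN}. We call $\CE(A,U)$ the cumulative error. Its minimization over an SD representable set is the special case
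\begin{equation}\label{MOPUL1}\tag{MOPUL1}
v^*\coloneqq\min\{\CE(A,U)\mid(A,U)\in\mathcal S_1\}.
\end{equation}
The problem is convex for $N=1$, so we assume $N\geq2$.

Suppose that $\nm{CAC^\dag}\leq\beta$ and $\omega\leq\wu$ on $\mathcal S$, and put
\[
h\coloneqq\sum_{i=1}^{N-1}\beta^i,\qquad\rho\coloneqq\sqrt{1+h^2}.
\]
The model AMOPUL of \cite{XFX} substitutes $C^\dag r_{t-1}$ for $x_{t-1}$ in the dynamics, which gives a semidefinite programming (SDP) problem. The main estimate \cite[Theorem 3.2]{XFX} is that its solutions satisfy $\CE\leq(1+h)\wu$. Since AMOPUL is not a relaxation, it may exclude the optimal solutions of (\ref{MOPUL}), and a comparison with them costs a further factor $1+\beta$. The resulting approximation factor for (\ref{MOPUL1}) is $(1+\beta)(1+h)$ \cite[Theorems 3.5 and 3.6]{XFX}. We know of no better published factor.

Related convex models include upper bounds on the simulation error in system identification \cite{TMM}, convergent hierarchies for learning linear systems \cite{ZM}, and Gram matrix descriptions of norm-bounded operators \cite{BHG}, recently applied to worst-case finite-horizon costs \cite{CBH}. To our knowledge, these works give no approximation factor for (\ref{MOPUL1}). For a different problem, the proper learning of autoregressive models in Hellinger distance, Jiang et al.\ \cite{JZLC} showed that the best efficient factor has the order of the square root of the horizon.

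Our first contribution is a relaxation of (\ref{MOPUL}), made of at most two SDP problems, whose solutions satisfy $\CE\leq\kappa\wu$ (Theorem \ref{thm:main}), where
\begin{equation}\label{kappa}
\kappa\coloneqq
\begin{cases}
\min\Big\{\rho,\ 1+h\sqrt{\dfrac{n}{N-1}}\Big\},&\beta\geq1,\\[3mm]
1+\min\Big\{2h,\ \big(n\sum_{i=1}^{N-1}\beta^{2i}\big)^{1/2}\Big\},&0<\beta<1.
\end{cases}
\end{equation}
Because it is a relaxation, $\kappa$ is also the approximation factor for (\ref{MOPUL1}), and $\kappa<(1+\beta)(1+h)$ in all cases. For $\beta\geq1$ we even have $\kappa<1+h$, and the gain is of order $\sqrt{N/n}$ when $N\geq n$. For any $\beta$, the factor $(1+\epsilon)\rho$ is reached with $O(1/\epsilon)^N$ SDP problems (Theorem \ref{thm:short}).

Our second contribution is a set of matching lower bounds (Theorem \ref{thm:hard}). Table \ref{table:1} summarizes the outcome for rational polytopes $\mathcal S_1$. For each fixed $\epsilon>0$, $1+\epsilon$ times the listed threshold is attainable in polynomial time, and $1-\epsilon$ times it is not, unless P\,=\,NP.

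\begin{table}[H]
\centering
\caption{Approximation thresholds of (\ref{MOPUL1}) for fixed rational $\beta$ and polynomially bounded $N=N(n)$. The factor of \cite{XFX} is $(1+\beta)(1+h)=1+2h+\beta^N$.}\label{table:1}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Norm bound&Horizon&Threshold\\
\hline
$\beta\geq1$&any&$\min\{\sqrt{1+h^2},\,1+h\sqrt{n/(N-1)}\}$\\
$\beta<1$&$N=O(\log n)$&$\sqrt{1+h^2}$\\
$\beta<1$&$N\geq n^\alpha$ for a fixed $\alpha>0$&$1+2h$\\
\hline
\end{tabular}
\end{table}

Several of our tools are known. The lifting follows Shor \cite{Shor} and is close in spirit to \cite{BHG,CBH}. Its analysis uses the defect operator of a contraction and the associated telescoping identity \cite{NF}. The hardness of quadratic and norm maximization over polytopes goes back to \cite{BR,Bri}, and Label Cover with fractional labels is also used in \cite{JZLC}. Lemma \ref{lem:slow} adapts a standard kernel estimate for Christoffel functions; see \cite{MNT}. The observation that connects them is that the error of the lifting can enter the dynamics only through the defect operator of the computed matrix.

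Section \ref{section:2} relates the results to applications. Section \ref{section:3} contains the lower bounds, the relaxation and its analysis. Section \ref{section:4} gives examples, and Section \ref{section:5} concludes.

\textbf{Notations.} We write $\nm{\cdot}$ for the Euclidean and spectral norms, $\Vert\cdot\Vert_F$ for the Frobenius norm, $X^\dag$ for the Moore--Penrose inverse, and $X\succeq0$ if $X$ is symmetric positive semidefinite. The orthogonal projection $\Pi\coloneqq CC^\dag$ has trace $n$. With $r_0\coloneqq Cx_0$, let
\[
M\coloneqq CAC^\dag,\qquad d_t\coloneqq Mr_{t-1}+CBu_{t-1}-r_t,\qquad e_t\coloneqq y_t-r_t.
\]
Both $M$ and the residuals $d_t$ are affine in $(A,U)$. Since $C^\dag C=I$,
\begin{equation}\label{rec}
e_1=d_1,\qquad e_{t+1}=Me_t+d_{t+1},~~t=1,\ldots,N-1.
\end{equation}
In this notation AMOPUL replaces $\CE=\sum_t\nm{e_t}$ by $\sum_t\nm{d_t}$.

\section{Applications}\label{section:2}
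Three models from \cite[Section 2]{XFX} show why the range $\beta\geq1$ and the dependence on $n$ matter. All three have $C=I$.

\subsection{Markov chain estimation}
Here $A$ is stochastic and $r_t$ is an observed distribution on $n$ states. As $1$ is an eigenvalue of $A$, every valid bound $\beta$ is at least $1$. For doubly stochastic matrices one can take $\beta=1$, and the factor falls from $2N$ to at most $1+\sqrt{n(N-1)}$.

\subsection{Epidemic control and input-output planning}
The epidemic model has $n=4$ compartments, whatever the number of stages. For $\beta\geq1$ its factor is therefore at most $1+2h/\sqrt{N-1}$. In the input-output model $A$ contains an identity block, which again forces $\beta\geq1$.

\section{Semidefinite approximation}\label{section:3}
Subsection \ref{sub:hard} determines which factors are out of reach. Subsection \ref{sub:model} constructs the relaxation and proves the main theorem, and Subsection \ref{sub:special} applies it to two special cases.

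\subsection{Computational intractability}\label{sub:hard}
We start from the hardness of Label Cover.

\begin{lem}[\cite{ALMSS,Raz}; see \cite{Feige} for regularity]\label{lem:LC}
For every $\delta\in(0,1)$ there are finite sets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a bipartite graph on $V\cup V'$, in which all vertices of $V$ have the same positive degree, and a map $\pi_{ij}:\Sigma\to\Sigma'$ for each edge $(i,j)$. A labelling of $V$ by $\Sigma$ and of $V'$ by $\Sigma'$ satisfies $(i,j)$ if $\pi_{ij}$ sends the label of $i$ to that of $j$. One must distinguish inputs where some labelling satisfies all edges from those where none satisfies more than a fraction $\delta$ of them.
\end{lem}

The next lemma is a version of the known hardness of norm maximization \cite{BR,Bri}. We include a proof of the form we need.

\begin{lem}\label{lem:norm}
Fix $\delta\in(0,1)$. Given a positive integer $k$ and rational linear inequalities defining a nonempty polytope $\mathcal P\subseteq\{\mu\in[0,1]^\ell\mid\sum_i\mu_i=k^2\}$, it is NP-hard to distinguish between
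\begin{center}
{\rm(Y)} $\mathcal P$ contains a $0$-$1$ vector,\qquad{\rm(N)} $\nm{\mu}^2\leq\delta k^2$ for all $\mu\in\mathcal P$.
\end{center}
\end{lem}
\begin{proof}
Take an input of Lemma \ref{lem:LC}. By passing to $|V|$ disjoint copies we may assume $|V|=k^2$. Let $\mathcal P$ consist of the families $\mu=(\mu^i)_{i\in V}$ of probability vectors on $\Sigma$ such that, for each $j\in V'$, the image of $\mu^i$ under $\pi_{ij}$ is the same distribution $\bar\mu^j$ for all neighbours $i$ of $j$. A labelling that satisfies all edges gives a $0$-$1$ vector in $\mathcal P$.

Conversely, given $\mu\in\mathcal P$, draw all labels independently from the $\mu^i$ and $\bar\mu^j$. The edge $(i,j)$ is satisfied with probability $\nm{\bar\mu^j}^2\geq\nm{\mu^i}^2$. By regularity, the expected fraction of satisfied edges is at least $\nm{\mu}^2/k^2$. So inputs of the second kind give (N).

If $\mathcal P$ is empty, which linear programming detects, the input is of the second kind. We then output $k=1$ and the single point $(1/\ell,\ldots,1/\ell)$ with $\ell=\lceil1/\delta\rceil$.
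\end{proof}

We also need a system of small dimension that retains an injected error for a long time.

\begin{lem}\label{lem:slow}
For every $\delta\in(0,1)$ there is $\nu_0$ with the following property. Given integers $\nu\geq\nu_0$ and $H\geq1$, one can compute, in time polynomial in $\nu+H$, rational $T\in\R^{\nu\times\nu}$ and $b\in\R^\nu$ such that the block matrix $(T,b)$ has spectral norm at most $1$ and
\[
\nm{T^jb}\geq(1-\delta)\min\{1,\sqrt{\nu/H}\},\qquad j=0,1,\ldots,H-1.
\]
\end{lem}
\begin{proof}
If $H\leq\nu$, take the lower shift matrix and the first unit vector. Let $H>\nu$. Since $\nm{T^jb}$ will be nonincreasing in $j$, it suffices to bound $\nm{T^Hb}$. Padding with a zero coordinate loses only a factor $\sqrt{1-1/\nu}$, so we may assume $\nu=2J+1$.

Fix rational constants $L>0$ and $\gamma\in(0,1)$, to be chosen below. Put $K=H+\lceil\gamma H\rceil\leq2H$ and $\lambda=\exp(-L/H)$. Let $\psi_t\in\R^\nu$ have the entries $1$, $\sqrt2\cos(2\pi jt/K)$ and $\sqrt2\sin(2\pi jt/K)$, $j=1,\ldots,J$. The sequence $\psi_t$ has period $K$, and $\psi_{t+1}=R\psi_t$ for an orthogonal matrix $R$. As $2J<K$,
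\begin{equation}\label{trig}
\nm{\psi_t}^2=\nu,\qquad\sum_{t=0}^{K-1}\psi_t\psi_t^\T=KI,\qquad\psi_s^\T\psi_t=\frac{\sin(\pi\nu(s-t)/K)}{\sin(\pi(s-t)/K)}\quad(K\nmid s-t).
\end{equation}
Define
\[
\Gamma=\sum_{t=0}^\infty\lambda^{2t}\psi_t\psi_t^\T=\frac1{1-\lambda^{2K}}\sum_{t=0}^{K-1}\lambda^{2t}\psi_t\psi_t^\T,\qquad T=\lambda\Gamma^{-1/2}R\Gamma^{1/2},\qquad b=\Gamma^{-1/2}\psi_0.
\]
By (\ref{trig}), the eigenvalues of $\Gamma/K$ lie between $\exp(-4L)$ and $1/(1-\exp(-2L))$. The identity $\Gamma=\psi_0\psi_0^\T+\lambda^2R\Gamma R^\T$ gives $TT^\T+bb^\T=I$. Moreover $T^Hb=\lambda^H\Gamma^{-1/2}\psi_H$, so the Cauchy--Schwarz inequality yields
\[
\nm{T^Hb}^2=\exp(-2L)\,\psi_H^\T\Gamma^{-1}\psi_H\geq\frac{\exp(-2L)\,\nu^2}{\psi_H^\T\Gamma\psi_H}.
\]

For $0\leq t<(1-\gamma)H$, the number $(H-t)/K$ lies in $[\gamma/2,1-\gamma/2]$, and (\ref{trig}) gives $|\psi_t^\T\psi_H|\leq1/\gamma$. For $t\geq(1-\gamma)H$ we have $\lambda^{2t}\leq\exp(-2L(1-\gamma))$. Since $\sum_{t=0}^{K-1}(\psi_t^\T\psi_H)^2=K\nu$, it follows that
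\[
(1-\exp(-2L))\,\psi_H^\T\Gamma\psi_H\leq K/\gamma^2+\exp(-2L(1-\gamma))K\nu.
\]
Using $K\leq(1+\gamma+1/\nu)H$, we obtain
\[
\nm{T^Hb}^2\geq\frac\nu H\cdot\frac{1-\exp(-2L)}{(1+\gamma+1/\nu)\big(\exp(2L\gamma)+\exp(2L)/(\gamma^2\nu)\big)}.
\]
Choose $L$ large, then $\gamma$ small, then $\nu_0$ large, so that the last fraction is at least $(1-\delta/2)^2$.

It remains to round. Take a rational $\eta$ between $\delta/(16H^2)$ and $\delta/(8H^2)$. The spectrum of $\Gamma/K$ lies in a fixed compact subinterval of $(0,\infty)$, so a rational matrix within spectral distance $\eta$ of $(T,b)$ can be computed in polynomial time. After division by $1+\eta$, it has norm at most $1$ and is within $2\eta$ of $(T,b)$. This changes $T^Hb$ by at most $2(H+1)\eta\leq(\delta/2)\sqrt{\nu/H}$.
\end{proof}

\begin{thm}\label{thm:hard}
Fix a rational $\beta>0$, a number $\epsilon\in(0,1)$, and an integer function $N(n)\geq2$ that is polynomially bounded and computable in time polynomial in $n$. Consider the rational instances of (\ref{MOPUL1}) in which $C=I$, $N=N(n)$, and $\mathcal S_1$ is a nonempty polytope, given by linear inequalities, on which $\nm{A}\leq\beta$. Let
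\begin{itemize}
\item[\rm(a)] $\tau=\kappa$, if $\beta\geq1$;
\item[\rm(b)] $\tau=\rho$, if $\beta<1$ and $N(n)\leq n/2$ for large $n$;
\item[\rm(c)] $\tau=1+2h$, if $\beta<1$ and $N(n)\geq n^\alpha$ for a fixed $\alpha>0$.
\end{itemize}
In each case, unless P\,=\,NP, no polynomial-time algorithm returns $(A,U)\in\mathcal S_1$ with $\CE(A,U)\leq(1-\epsilon)\tau v^*$ on all such instances with $n$ sufficiently large.
\end{thm}
\begin{proof}
Fix a rational $\delta\in(0,1/2)$ with $(1-\delta)^4>1-\epsilon$, and take $(k,\mathcal P)$ from Lemma \ref{lem:norm}. We construct an instance with $v^*\leq1$ in case (Y) and $v^*\geq(1-\delta)^4\tau$ in case (N). Evaluating the cumulative error of the returned point to constant relative accuracy then separates the two cases. Below, $n$ is polynomial in $\ell$ and can be taken above any fixed constant.

\emph{Parts (a) and (b).} Take $n\geq(\ell+2+\nu_0)/\delta^2$, $\nu=n-\ell-2$ and $H=N-1$. Then $\nu\geq\nu_0$, $\nu\geq(1-\delta)n$ and $\sqrt n\geq1/\delta$. Let $T,b$ be given by Lemma \ref{lem:slow}, and let $a\geq0$, $c>0$ be rationals with $a^2+c^2\leq1$. For $\mu\in\mathcal P$ put $w=\mu/k$, so that $\nm{w}\leq1$. On $\R\times\R\times\R^\ell\times\R^\nu$ define
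\[
A(\mu)=\beta\begin{pmatrix}0&0&0&0\\a&0&0&0\\cw&0&0&0\\0&0&bw^\T&T\end{pmatrix}.
\]
For $z=(z_1,z_2,z_3,z_4)$,
\[
\beta^{-2}\nm{A(\mu)z}^2=(a^2+c^2\nm{w}^2)z_1^2+\nm{b\,w^\T z_3+Tz_4}^2\leq\nm{z}^2,
\]
so $\nm{A(\mu)}\leq\beta$. Let $B=0$ and $\mathcal S_1=\{(A(\mu),0)\mid\mu\in\mathcal P\}$. As $\mu$ can be read from the first column of $A(\mu)$, this polytope has an explicit inequality description. Set
\[
x_0=(1/\beta,0,0,0),\qquad r_1=0,\qquad r_t=(0,0,0,c\beta^{t-1}T^{t-2}b)\quad(t\geq2).
\]
Then $x_1=(0,a,cw,0)$ and $x_t=\nm{w}^2r_t$ for $t\geq2$. Hence
\[
\CE=\sqrt{a^2+c^2\nm{w}^2}+c(1-\nm{w}^2)\sum_{j=1}^H\beta^j\nm{T^{j-1}b}.
\]
In case (Y) some $w$ has norm $1$, and $v^*\leq1$. In case (N),
\[
v^*\geq a+(1-\delta)^2ch\min\{1,\sqrt{\nu/H}\}.
\]

If $H\leq\nu$, which holds in part (b), take a rational $\hat\rho\in[\rho,\rho/(1-\delta)]$ and $(a,c)=(1,h)/\hat\rho$. Then $v^*\geq(1-\delta)^2\rho^2/\hat\rho\geq(1-\delta)^3\rho\geq(1-\delta)^3\tau$.

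If $H>\nu$, we are in part (a) and take $(a,c)=(0,1)$. Here $h\geq H$, so $h\sqrt{n/H}\geq1/\delta$ and
\[
v^*\geq(1-\delta)^3h\sqrt{n/H}\geq(1-\delta)^4\big(1+h\sqrt{n/H}\big)\geq(1-\delta)^4\kappa.
\]

\emph{Part (c).} Fix an integer $L\geq2$ with $\beta^L\leq\delta$, and take $n$ with $\min\{n,n^\alpha\}\geq\ell(L+1)$. Let $B=I$, $x_0=0$ and $r_t=0$ for all $t$. Let $A$ have the entries $a_t$ in positions $(t+1,t)$ and zeros elsewhere. Let $u_{t-1}$ be $c_t$ times the $t$th unit vector for $t\leq\ell(L+1)$, and zero afterwards. For $i=1,\ldots,\ell$ and $t=(i-1)(L+1)+1$, set
\[
a_t=\beta(1-2\mu_i),\qquad a_{t+1}=\cdots=a_{t+L-1}=\beta,\qquad c_t=\mu_i/k^2,\qquad c_{t+1}=\beta\mu_i/k^2.
\]
All other coefficients are zero. Let $\mathcal S_1$ be the set of these pairs $(A,U)$ for $\mu\in\mathcal P$. It is again an explicit polytope, and $\nm{A}=\max_t|a_t|\leq\beta$ on it. Since $a_{t+L}=0$, the $\ell$ time blocks do not interact. In block $i$,
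\[
\nm{x_t}=\mu_i/k^2,\qquad\nm{x_{t+j}}=2\beta^j\mu_i(1-\mu_i)/k^2,\quad j=1,\ldots,L,
\]
and the state vanishes after the last block. Therefore
\[
\CE=1+2\big(1-\nm{\mu}^2/k^2\big)\frac{\beta(1-\beta^L)}{1-\beta}.
\]
This gives $v^*=1$ in case (Y). As $h\leq\beta/(1-\beta)$, it gives $v^*\geq(1-\delta)^2(1+2h)$ in case (N).
\end{proof}

\begin{rem}
Parts (a) and (b) use no controls and cover every fixed horizon. Already for $N=2$, the factor $\sqrt{1+\beta^2}$ cannot be lowered unless P\,=\,NP.
\end{rem}

\subsection{Approximation model}\label{sub:model}
Fix $\beta>0$ and $\wu>0$. Let $\mathcal F$ be the set of feasible solutions of (\ref{MOPUL}) with $\nm{M}\leq\beta$ and $\omega\leq\wu$. When these bounds hold on $\mathcal S$, as suggested in \cite[Remark 3.1]{XFX}, $\mathcal F$ is the whole feasible set.

We introduce variables $\bar e_t$, $q_t$ and $\xi_t$ that stand for $e_t$, $Me_t$ and $\nm{e_t}$. Write $E=(\bar e_1,\ldots,\bar e_{N-1})$ and $Q=(q_1,\ldots,q_{N-1})$, and let a symmetric matrix $G$ of order $N-1$ stand for $E^\T E$. The relaxed problem is
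\begin{equation}\label{RMOPUL}\tag{RMOPUL}
\begin{aligned}
\min&~~\lambda_1f_1(A)+\lambda_2f_2(U)+\lambda_3f_3(\omega)\\
{\rm s.t.}&~~\bar e_1=d_1,~~\bar e_{t+1}=q_t+d_{t+1},~~t=1,\ldots,N-1,\\
&~~\begin{pmatrix}I&M^\T&E\\M&\beta^2\Pi&Q\\E^\T&Q^\T&G\end{pmatrix}\succeq0,\\
&~~\nm{\bar e_t}\leq\xi_t~~(t\leq N),\qquad\nm{q_t}\leq\beta\xi_t~~(t\leq N-1),\\
&~~\sum_{t=1}^N\xi_t\leq\omega\leq\wu,\qquad\sum_{s,t=1}^{N-1}|G_{st}|\leq(\wu)^2,\\
&~~(A,U,\omega)\in\mathcal S.
\end{aligned}
\end{equation}
The matrix inequality is linear in the variables and has order $2p+N-1$. The remaining constraints and the objective are SD representable, so (\ref{RMOPUL}) is an SDP problem \cite{BN}.

\begin{lem}\label{lem:lift}
Every $(A,U,\omega)\in\mathcal F$ extends to a feasible solution of (\ref{RMOPUL}) by $\bar e_t=e_t$, $q_t=Me_t$, $\xi_t=\nm{e_t}$ and $G=E^\T E$.
\end{lem}
\begin{proof}
The equations are (\ref{rec}). The block matrix equals
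\[
(I,M^\T,E)^\T(I,M^\T,E)+\operatorname{diag}(0,\beta^2\Pi-MM^\T,0),
\]
and $MM^\T=\Pi MM^\T\Pi\preceq\beta^2\Pi$. The other constraints follow from $\nm{M}\leq\beta$, $\sum_t\xi_t\leq\omega\leq\wu$ and $|G_{st}|\leq\xi_s\xi_t$.
\end{proof}

For an arbitrary feasible solution of (\ref{RMOPUL}), $e_t$ continues to denote the true error produced by its part $(A,U)$. The following lemma compares $e_t$ with $\bar e_t$.

\begin{lem}\label{lem:key}
Suppose that the equations and the matrix inequality of (\ref{RMOPUL}) hold. Put $g_t=\bar e_t-e_t$ for $t\leq N$ and $v_t=G_{tt}-\nm{\bar e_t}^2$ for $t\leq N-1$. Then $g_1=0$, $v_t\geq0$, and
\begin{equation}\label{key1}
\nm{g_{t+1}}^2\leq\sum_{s=1}^t\beta^{2(t+1-s)}v_s,\qquad t=1,\ldots,N-1.
\end{equation}
Moreover, there are numbers $\phi_1\geq\cdots\geq\phi_{N-1}\geq0$ with $\sum_k\phi_k^2\leq n$ such that
\begin{equation}\label{key2}
\sum_{t=1}^N\nm{g_t}\leq\Big(\sum_{s,t}|G_{st}|\Big)^{1/2}\sum_{k=1}^{N-1}\beta^k\phi_k.
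\end{equation}
\end{lem}
\begin{proof}
Let $T=M/\beta$. The Schur complement of the leading identity block is positive semidefinite, so it has a factorization
\[
\begin{pmatrix}\beta^2(\Pi-TT^\T)&Q-ME\\(Q-ME)^\T&G-E^\T E\end{pmatrix}
=\begin{pmatrix}\beta D\\W^\T\end{pmatrix}\begin{pmatrix}\beta D\\W^\T\end{pmatrix}^{\T}.
\]
With $w_t$ denoting the columns of $W$, this gives
\[
TT^\T+DD^\T=\Pi,\qquad q_t-M\bar e_t=\beta Dw_t,\qquad\nm{w_t}^2=v_t,\qquad W^\T W\preceq G.
\]
Subtracting (\ref{rec}) from the equations of (\ref{RMOPUL}), we get $g_1=0$ and
\begin{equation}\label{grec}
g_{t+1}=Mg_t+q_t-M\bar e_t=\beta(Tg_t+Dw_t).
\end{equation}
The block matrix $(T,D)$ has norm at most $1$. Thus $\nm{g_{t+1}}^2\leq\beta^2(\nm{g_t}^2+v_t)$, and (\ref{key1}) follows by induction.

Let $X_k=T^{k-1}D$ and $\phi_k=\Vert X_k\Vert_F$. These numbers are nonincreasing because $\nm{T}\leq1$. Since $T\Pi=T$, the following sum telescopes:
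\[
\sum_{k=1}^{N-1}X_kX_k^\T=\sum_{k=1}^{N-1}T^{k-1}(\Pi-TT^\T)(T^{k-1})^\T=\Pi-T^{N-1}(T^{N-1})^\T.
\]
Taking traces gives $\sum_k\phi_k^2\leq n$. By (\ref{grec}), $g_{t+1}=\sum_{s=1}^t\beta^{t+1-s}X_{t+1-s}w_s$, whence
\begin{equation}\label{conv}
\sum_{t=1}^N\nm{g_t}\leq\sum_{k=1}^{N-1}\beta^k\sum_{s=1}^{N-1}\nm{X_kw_s}.
\end{equation}
Fix $k$, and choose a matrix $Z$ with unit columns $z_s$ such that $z_s^\T X_kw_s=\nm{X_kw_s}$. Then
\[
\sum_s\nm{X_kw_s}=\tr(X_kWZ^\T)\leq\phi_k\Vert WZ^\T\Vert_F,
\]
and
\[
\Vert WZ^\T\Vert_F^2=\tr(ZW^\T WZ^\T)\leq\tr(ZGZ^\T)=\sum_{s,t}G_{st}z_s^\T z_t\leq\sum_{s,t}|G_{st}|.
\]
Substitution in (\ref{conv}) proves (\ref{key2}).
\end{proof}

For $\beta\geq1$ we split (\ref{RMOPUL}) according to the size of the first error. Let $\theta\coloneqq4h/(4h^2+1)$ and consider the two linear inequalities
\begin{gather}
\tr G+2\theta\wu\sum_{t=2}^N\xi_t\leq(\wu)^2,\label{C1}\tag{C1}\\
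G_{11}\leq\theta\wu\xi_1.\label{C2}\tag{C2}
\end{gather}
Let $\mathcal R$ be the set of all $(A,U,\omega)$ that extend to a feasible solution of (\ref{RMOPUL}) which, if $\beta\geq1$, satisfies at least one of (\ref{C1}) and (\ref{C2}). Minimizing the objective over $\mathcal R$ takes one SDP problem if $\beta<1$ and two if $\beta\geq1$. Our main result is the following.

\begin{thm}\label{thm:main}
We have $\mathcal F\subseteq\mathcal R\subseteq\mathcal S$. In particular, the optimal objective value over $\mathcal R$ is at most that over $\mathcal F$. For every $(A,U,\omega)\in\mathcal R$, the outputs of $x_t=Ax_{t-1}+Bu_{t-1}$, $y_t=Cx_t$ satisfy
\[
\sum_{t=1}^N\nm{y_t-r_t}\leq\kappa\,\wu,
\]
where $\kappa$ is given by (\ref{kappa}).
\end{thm}
\begin{proof}
We measure $e_t,\bar e_t,q_t,\xi_t$ in units of $\wu$ and $G$ in units of $(\wu)^2$, and so may assume $\wu=1$. Write $\sigma=\sum_{t=2}^N\xi_t$, so that $\xi_1+\sigma\leq1$.

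\emph{Step 1: the inclusions.} Clearly $\mathcal R\subseteq\mathcal S$. Extend a point of $\mathcal F$ as in Lemma \ref{lem:lift}. Nothing more is needed if $\beta<1$, so let $\beta\geq1$. If $\xi_1\leq\theta$, then $G_{11}=\xi_1^2\leq\theta\xi_1$, which is (\ref{C2}). Otherwise
\[
\tr G+2\theta\sigma\leq\xi_1^2+\sigma^2+2\xi_1\sigma\leq1,
\]
which is (\ref{C1}). Hence $\mathcal F\subseteq\mathcal R$.

From now on take any point of $\mathcal R$ together with its extension. We use the notation of Lemma \ref{lem:key} and the inequality
\begin{equation}\label{tri}
\CE\leq\sum_t\nm{\bar e_t}+\sum_t\nm{g_t},\qquad\text{where }\sum_t\nm{\bar e_t}\leq1.
\end{equation}

\emph{Step 2: the bounds involving $n$.} By (\ref{key2}) and (\ref{tri}), $\CE\leq1+\sum_k\beta^k\phi_k$. The Cauchy--Schwarz inequality bounds this sum by $(n\sum_k\beta^{2k})^{1/2}$. If $\beta\geq1$, the sequences $\beta^k$ and $\phi_k$ are oppositely ordered, and Chebyshev's sum inequality gives
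\[
\sum_{k=1}^{N-1}\beta^k\phi_k\leq\frac h{N-1}\sum_{k=1}^{N-1}\phi_k\leq h\sqrt{\frac n{N-1}}.
\]

\emph{Step 3: the bound $1+2h$.} This is the triangle inequality argument of \cite{XFX}. By (\ref{grec}), $\nm{g_{t+1}}\leq\beta\nm{g_t}+2\beta\xi_t$. Thus $\sum_t\nm{g_t}\leq2h\sum_t\xi_t\leq2h$, and $\CE\leq1+2h$. The proof is now complete for $\beta<1$.

\emph{Step 4: the bound $\rho$ for $\beta\geq1$.} Here $h\geq\beta\geq1$ and $1/\theta=h+1/(4h)$. We claim that
\begin{equation}\label{theta}
\theta\leq1/h,\qquad\theta\rho\geq1,\qquad h+\theta/2\leq\rho.
\end{equation}
The first inequality is clear. The second follows from $\theta^{-2}=h^2+1/2+1/(16h^2)\leq h^2+1$. The third follows from $(h+\theta/2)^2=h^2+\theta(h+\theta/4)\leq h^2+1$.

Let $a=\nm{\bar e_1}$. Since $\sum_sv_s\leq\tr G-a^2\leq1$, (\ref{key1}) gives
\begin{equation}\label{gb}
\nm{g_{t+1}}\leq\beta^t\sqrt{\tr G-a^2}\leq\beta^t.
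\end{equation}
If (\ref{C1}) holds, then (\ref{tri}), (\ref{gb}), the Cauchy--Schwarz inequality and (\ref{theta}) yield
\[
\CE\leq\sigma+a+h\sqrt{\tr G-a^2}\leq\sigma+\rho\sqrt{\tr G}\leq\sigma+\rho\sqrt{1-2\theta\sigma}\leq\sigma+\rho(1-\theta\sigma)\leq\rho.
\]
If (\ref{C2}) holds, then (\ref{key1}) with $t=1$ gives
\[
a+\nm{g_2}\leq a+\beta\sqrt{G_{11}-a^2}\leq\sqrt{(1+\beta^2)\theta\xi_1}\leq\xi_1+\frac{(1+\beta^2)\theta}4.
\]
By (\ref{gb}), $\sum_{t=3}^N\nm{g_t}\leq h-\beta$. Consequently,
\[
\CE\leq1+\frac{(1+\beta^2)\theta}4+h-\beta=h+\frac\theta2-(\beta-1)\Big(1-\frac{(\beta+1)\theta}4\Big)\leq h+\frac\theta2\leq\rho,
\]
where we used $(\beta+1)\theta\leq2\beta/h\leq2$.
\end{proof}

\begin{rem}
For $\beta\geq1$, Theorem \ref{thm:main} has a strictly smaller constant than \cite[Theorem 3.2]{XFX} and adds the inclusion $\mathcal F\subseteq\mathcal R$. For $\beta<1$, $\kappa$ can exceed $1+h$. This is the price of the inclusion: by Theorem \ref{thm:hard}(c) and the bisection in Theorem \ref{thm:M1} below, no polynomial-time solvable relaxation has the constant $1+h$ on all horizons unless P\,=\,NP.
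\end{rem}

On short horizons, the factor $\rho$ can be approached for $\beta<1$ as well.

\begin{thm}\label{thm:short}
Let $\beta>0$ and let $k$ be a positive integer. For each vector $(j_1,\ldots,j_N)$ of nonnegative integers with sum at most $(k+1)N$, put $s_t=j_t\wu/(kN)$ and add to (\ref{RMOPUL}) the constraints
\[
G_{tt}\leq s_t^2~~(t\leq N-1),\qquad\xi_N\leq s_N.
\]
This defines at most $(3k+6)^N$ SDP problems. Each point of $\mathcal F$ extends to a feasible solution of one of them, and all their feasible solutions satisfy $\CE\leq(1+1/k)\rho\,\wu$.
\end{thm}
\begin{proof}
The number of vectors is $\binom{(k+2)N}N\leq(3k+6)^N$. For a point of $\mathcal F$, use Lemma \ref{lem:lift} and $j_t=\lceil kN\nm{e_t}/\wu\rceil$. For any feasible solution, (\ref{key1}) implies $\nm{g_{t+1}}\leq\sum_{i=1}^t\beta^{t+1-i}\sqrt{v_i}$. Hence
\[
\CE\leq\xi_N+\sum_{t=1}^{N-1}\big(\nm{\bar e_t}+h\sqrt{v_t}\big)\leq\xi_N+\rho\sum_{t=1}^{N-1}\sqrt{G_{tt}}\leq\rho\sum_{t=1}^Ns_t\leq\Big(1+\frac1k\Big)\rho\,\wu.\qedhere
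\]
\end{proof}

\subsection{Two special cases}\label{sub:special}
We now treat the two special cases singled out in \cite{XFX}.

\subsubsection{MOPUL1}
A search over the level $\wu$ turns the preceding estimates into approximation factors.

\begin{thm}\label{thm:M1}
Let $\mathcal S_1$ be nonempty and compact, with $\nm{M}\leq\beta$ on $\mathcal S_1$, and let $\epsilon\in(0,1)$.
\begin{itemize}
\item[\rm(a)] A point of $\mathcal S_1$ with $\CE\leq(1+\epsilon)\kappa v^*$ can be found by solving $O(\log(2(1+\beta)(1+h)/\epsilon))$ SDP problems.
\item[\rm(b)] With $O(1/\epsilon)^N$ times as many SDP problems, $\kappa$ can be replaced by $\rho$.
\item[\rm(c)] Suppose that the data and $\beta$ are rational and that $\mathcal S_1$ is a polytope given by linear inequalities. Then the guarantee in {\rm(a)} is attainable in time polynomial in the input length and $\log(1/\epsilon)$, and that in {\rm(b)} in $O(1/\epsilon)^N$ times such a polynomial.
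\end{itemize}
\end{thm}
\begin{proof}
(a) First compute $v^{\rm a}=\min_{\mathcal S_1}\sum_t\nm{d_t}$. As in \cite{XFX}, (\ref{rec}) gives
\[
\frac1{1+\beta}\sum_t\nm{d_t}\leq\CE\leq(1+h)\sum_t\nm{d_t}\quad\text{on }\mathcal S_1.
\]
If $v^{\rm a}=0$, its minimizer is optimal. Otherwise let $\omega_-=v^{\rm a}/(1+\beta)$ and $\omega_+=(1+h)v^{\rm a}$, and apply Theorem \ref{thm:main} with $\mathcal S=\mathcal S_1\times[0,\infty)$. We maintain two properties: $\omega_-\leq v^*$, and $\mathcal R\neq\emptyset$ at the level $\wu=\omega_+$. Both hold initially.

Test the level $\wu=(\omega_-+\omega_+)/2$. If $\mathcal R\neq\emptyset$, set $\omega_+=\wu$. Otherwise $\mathcal F=\emptyset$, so $v^*>\wu$, and we set $\omega_-=\wu$. After the stated number of steps $\omega_+\leq(1+\epsilon)\omega_-$. A point of $\mathcal R$ at the level $\omega_+$ then has $\CE\leq\kappa\omega_+\leq(1+\epsilon)\kappa v^*$.

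(b) Run the same search with accuracy $\epsilon/3$, using Theorem \ref{thm:short} with $k=\lceil3/\epsilon\rceil$.

(c) We show that inexact solutions suffice. The initial interval can be obtained from the linear program $\min_{\mathcal S_1}\sum_t\Vert d_t\Vert_1$, whose value lies in $[v^{\rm a},pv^{\rm a}]$. Consider one of the SDP problems, scaled so that $\omega=\wu=1$. Let $\mathcal K$ be the rational polytope defined by $(A,U)\in\mathcal S_1$, all polyhedral constraints of the problem, $\Pi Q=Q$, $\xi_t\geq0$, and the bound $1+\beta$ on the absolute values of the entries of $\bar e_t$ and $q_t$. It contains all feasible solutions.

On $\mathcal K$, let $\Delta$ be the least nonnegative number such that the matrix inequality holds after adding $\Delta I$, and the norm constraints hold after adding $\Delta$ to their right-hand sides. The function $\Delta$ is convex and can be evaluated to any accuracy in polynomial time. The ellipsoid method \cite{GLS} minimizes such a function over a rational polytope to additive accuracy $\delta/2$, in time polynomial in the input length and $\log(1/\delta)$. So we either certify infeasibility or find a point of $\mathcal K$ with $\Delta\leq\delta$.

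At such a point put $Y=(M^\T,E)^\T$ and $\delta'=\delta(1+\nm{Y}^2)$. A Schur complement gives
\[
\begin{pmatrix}\beta^2\Pi&Q\\Q^\T&G\end{pmatrix}\succeq\frac{YY^\T}{1+\delta}-\delta I\succeq YY^\T-\delta'I.
\]
Multiplying on both sides by $\operatorname{diag}(\Pi,I)$ shows that the matrix inequality holds exactly with $\beta^2+\delta'$ and $G+\delta'I$ in place of $\beta^2$ and $G$. Lemma \ref{lem:key} applies with these values. The estimates in Theorems \ref{thm:main} and \ref{thm:short} involve only powers of $\beta$ of degree at most $2N$ and square roots of the perturbed quantities. They therefore hold up to an additive error $\sqrt\delta\,2^P$, where $P$ is polynomial in the input length. Taking $\delta=\epsilon^22^{-2P}$ and rescaling $\epsilon$ proves (c). The returned pair lies exactly in $\mathcal S_1$.
\end{proof}

Theorems \ref{thm:hard} and \ref{thm:M1} together establish Table \ref{table:1}.

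\subsubsection{MOPUL2}
When the error level is a hard requirement and $A$ should stay near a reference matrix $A^{\rm r}$, the problem is
\begin{equation}\label{MOPUL2}\tag{MOPUL2}
v_2(\omega)\coloneqq\inf\{\Vert A-A^{\rm r}\Vert_F\mid\CE(A,U)\leq\omega,\ (A,U)\in\mathcal S_2\}.
\end{equation}
The SD representable set $\mathcal S_2$ includes any restrictions on the controls, and $\inf\emptyset=+\infty$.

\begin{thm}\label{thm:M2}
Suppose that $\nm{M}\leq\beta$ on $\mathcal S_2$ and that $\omega>0$. Form $\mathcal R$ with $\wu=\omega/\kappa$ and $\mathcal S=\mathcal S_2\times\{\omega/\kappa\}$. Then the part $(A,U)$ of every point of $\mathcal R$ is feasible for (\ref{MOPUL2}), and
\[
v_2(\omega)\leq\inf_{\mathcal R}\Vert A-A^{\rm r}\Vert_F\leq v_2(\omega/\kappa).
\]
\end{thm}
\begin{proof}
By Theorem \ref{thm:main}, $\CE\leq\kappa\wu=\omega$ on $\mathcal R$. This gives feasibility and the first inequality. The second follows from $\mathcal F\subseteq\mathcal R$.
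\end{proof}

\begin{rem}
The tightened model of \cite[Theorems 3.3 and 3.7]{XFX} also returns feasible points. The estimates of that paper bound its value by $v_2(\omega/((1+\beta)(1+h)))$, which refers to a strictly smaller level.
\end{rem}

\section{Examples}\label{section:4}
The comparisons in this section are analytic. We have not run numerical experiments.

\subsection{A scalar instance}
Let $n=m=p=1$, $B=C=1$, $x_0=0$ and $r_t=0$ for all $t$. Fix $\epsilon\in(0,\beta)$, and let $\mathcal S_1$ be the segment
\[
A=(2s-1)\beta,\qquad u_0=1+s(\beta-\epsilon),\qquad u_1=(1-s)\beta,\qquad u_t=0~~(t\geq2),\qquad s\in[0,1].
\]
We have $\CE\geq u_0\geq1$, with equality at $s=0$, so $v^*=1$. The model of \cite{XFX} minimizes $\sum_t|d_t|=1+\beta-s\epsilon$. Its only minimizer is $s=1$, where
\[
\CE=(1+\beta-\epsilon)(1+h).
\]
The factor $(1+\beta)(1+h)$ is thus tight for that model even in dimension one, and no sharper analysis of it can give Theorem \ref{thm:M1}. In (\ref{RMOPUL}), the constraint $|\bar e_1|\leq\wu$ forces $s\leq(\wu-1)/(\beta-\epsilon)$, so the bisection converges to the optimal solution.

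\subsection{Values of the factors}
Table \ref{table:2} evaluates both guarantees at $\beta=1$. The first row has the dimensions used in the experiments of \cite{XFX}, and the others have those of a four-state model.

\begin{table}[H]
\centering
\caption{Approximation factors for $\beta=1$, rounded upwards.}\label{table:2}
\begin{tabular}{cccc}
\hline
$n$&$N$&Factor of \cite{XFX}&$\kappa$\\
\hline
100&30&60&29.02\\
4&30&60&11.78\\
4&365&730&39.16\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{section:5}
Keeping the Gram matrix of the tracking errors gives an SDP relaxation of (\ref{MOPUL}) whose error is governed by the defect operator of the computed transition matrix. The resulting approximation factor is smaller than that of \cite{XFX} for every $\beta$. For $\beta\geq1$ the gain grows without bound with $N/n$, and the factor is the best possible in polynomial time unless P\,=\,NP. For $\beta<1$ the threshold depends on the length of the horizon, and on polynomially long horizons the factor of \cite{XFX} turns out to be asymptotically optimal.

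Two ranges are left open. For $\beta<1$, we have not located the passage from $\sqrt{1+h^2}$ to $1+2h$ between logarithmic and polynomial horizons. Also, our lower bounds need $n$ to grow and $N$ to be polynomial in $n$, so they do not exclude better factors in a fixed dimension.

\end{document}
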